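\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\dem}{\bar{\boldsymbol{\lambda}}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\title{Rate Allocation in Cache Networks with Logarithmic Returns:
A Short Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

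\begin{document}
\maketitle

\begin{abstract}
Kamran, Moharrer, Ioannidis, and Yeh optimize rates and content placements
in a cache network with a Lagrangian barrier algorithm. For concave utilities
with logarithmic diminishing returns, at least one of them unbounded, they
prove that the utility of a regular limit point, divided by the optimum,
tends to one as demands and link capacities grow in proportion. We give a
short, self-contained proof of this theorem, by comparing the iterates with a
single rate vector that is feasible whatever the caches hold. The proof uses
neither DR-submodularity nor convergence to a KKT point, and does not need
the regularity hypothesis.
\end{abstract}

\section{Introduction}\label{sec:intro}
Since Kelly et al.~\cite{kelly}, congestion control has been viewed as the
maximization of a concave utility $U(\bl)$ of the admitted rates $\bl$, subject
to link capacities. When nodes can cache content, the load on a link also
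depends on the caching probabilities $\bY$. Kamran et al.~\cite{kamran}
introduced the resulting joint problem, whose link constraints
\[
\rho_e(\bY,\bl)\le C_e
\]
are non-convex. They solve it with the Lagrangian Barrier with Simple Bounds
(LBSB) algorithm of Conn et al.~\cite{conn}. Their main theorem assumes that
each marginal utility is $O(1/\lambda)$ and that some utility is unbounded. It
states that, if the demands $\dem$ and the capacities $\bC$ are multiplied by
$m\to\infty$, then the ratio of the utility at a regular limit point of LBSB to
the optimal utility tends to one.

The proof in~\cite{kamran} has four ingredients. The convergence theorem
of~\cite{conn} shows that a regular limit point is a Karush-Kuhn-Tucker (KKT)
point. A change of variables makes the link constraints monotone
DR-submodular. An inequality of Bian et al.~\cite{bian} then bounds the
optimality gap in terms of the Lagrange multipliers. Finally, these multipliers
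are estimated link by link.

Our starting point is that \emph{the limit point need not be compared with the
optimal solution at all}. For a small enough constant $\kappa>0$, admitting a
fraction $\kappa$ of every demand overloads no link, whatever the caches hold.
Hence, rates that are optimal for \emph{some} fixed $\bY$ have utility between
$U(\kappa m\dem)$ and $U(m\dem)$. Under the above assumptions, these two
numbers tend to infinity and differ by $O(1)$. The problem is convex for fixed
$\bY$, so this already settles the case of KKT points, and replaces the last
three ingredients. The same comparison vector also lets us dispense with the
first. Specifically:
\begin{enumerate}
\item We prove the theorem of~\cite{kamran}, under the same assumptions on the
utilities, directly from the update rules of LBSB. The argument rests on one
concavity inequality and invokes no result of~\cite{kamran,conn,bian}.
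\item Under these assumptions, we obtain the conclusion for every limit point,
regular or not.
\end{enumerate}

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:model}
recalls the model. Section~\ref{sec:main} states the algorithm and proves the
theorem from two lemmas, which are established in
Appendices~\ref{app:compare} and~\ref{app:liminf}. Section~\ref{sec:conc}
concludes.

\section{Related Work}\label{sec:rel}
\noindent\textbf{Caching and rate control.} Ioannidis and Yeh~\cite{ioannidis}
optimize content placement for fixed request rates, and Carofiglio et
al.~\cite{carofiglio} optimize rates for a fixed placement. Li et al.~\cite{li}
study joint routing and caching under link capacities. The work closest to
ours is that of Kamran et al.~\cite{kamran}. The model, the assumptions, and the
theorem are theirs, as is the final step of dividing a bounded gap by a
diverging optimum. We know of no other proof of their theorem. Their separate
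result on a convex relaxation is not treated here.

\noindent\textbf{Barrier and multiplier methods.} LBSB is due to Conn et
al.~\cite{conn}, who analyze it for general non-convex programs. Like them, we
distinguish runs according to whether the penalty parameter vanishes. We also
borrow two standard ideas from convex programming. First, approximate
stationarity and approximate complementarity imply optimality in the limit;
see Haeser et al.~\cite[Lemma~1]{haeser} and the references there. Second, a
strictly feasible (Slater) point bounds the multipliers. This idea goes back to
Uzawa, and Nedi\'c and Ozdaglar~\cite{nedic} apply it to dual iterates. Our
observation is that both ideas apply to the non-convex problem at hand,
because one rate vector is a Slater point for all $\bY$ simultaneously.

\section{System Model}\label{sec:model}
\subsection{Network Model}
\noindent\textbf{Caches and Requests.} We use the model of~\cite{kamran}. The
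network is a finite symmetric directed graph $G(\cV,\cE)$, with a finite catalog
$\cI$ and a finite set of requests $\cN$. Node $v$ has storage capacity $c_v$ and
holds item $i$ with probability $y_{vi}\in[0,1]$. This probability is fixed to
one when $v$ is a designated server of $i$. We write $\bY=[y_{vi}]$. A request
$n=(i,p)$ asks for item $i$ along a path $p=(p_1,p_2,\dots)$ that ends at a
designated server. It has demand $\bar\lambda_n>0$ and is admitted at a rate
$\lambda_n\in[0,\bar\lambda_n]$. Let $\cB$ be the box of all such pairs
$(\bY,\bl)$.

\noindent\textbf{Link Loads.} Link $e=(b,a)$ has capacity $C_e>0$. It carries
responses to the requests in $\cN_e\triangleq\{(i,p)\in\cN:(a,b)\in p\}$, and
its load is
\[
\rho_e(\bY,\bl)=\sum_{(i,p)\in\cN_e}\lambda_{(i,p)}\prod_{v=p_1}^{a}(1-y_{vi}).
\]
We use only two facts about the load: it is linear in $\bl$, and
\begin{equation}\label{eq:load}
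\rho_e(\bY,\bl)\le\textstyle\sum_{n\in\cN_e}\lambda_n
\quad\text{for all }(\bY,\bl)\in\cB.
\end{equation}

\noindent\textbf{System Utility.} The objective is
$U(\bl)=\sum_{n\in\cN}U_n(\lambda_n)$, where each
$U_n:\mathbb{R}_+\to\mathbb{R}$ is concave, non-decreasing, and continuously
differentiable.\footnote{Utilities that tend to $-\infty$ at $0$, such as
$\log\lambda$, may also be allowed. The proofs are unchanged: the iterates lie
where $U$ is differentiable, and $U$ is continuous as a map into
$[-\infty,\infty)$.}

\subsection{Problem Formulation}
For $\bx=(\bY,\bl)$, define the slacks $h_e(\bx)\triangleq C_e-\rho_e(\bx)$ for
$e\in\cE$, and $h_v(\bx)\triangleq c_v-\sum_{i\in\cI}y_{vi}$ for $v\in\cV$. The
instance $(\bC,\dem)$ of \textsc{UtilityMax} is
\begin{subequations}\label{eq:problem}
\begin{align}
\text{maximize}\quad & U(\bl)\\
\text{subject to}\quad & \bx\in\cB,\quad h_j(\bx)\ge0\quad\forall j\in\cE\cup\cV.
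\end{align}
\end{subequations}
In~\cite{kamran}, the problem is written in terms of the residual rates
$\boldsymbol{R}=\dem-\bl$, with objective $F(\boldsymbol{R})=U(\bl)$. This
substitution is an isometry, so it affects neither the problem nor the
algorithm below.

\section{Cache and Rate Allocation}\label{sec:main}
\noindent\textbf{Algorithm description.} We recall LBSB~\cite{conn} as specified
in~\cite[Appendix~D]{kamran}. Fix $\alpha\in(0,1]$,
$\tau,\epsilon_0\in(0,1)$, and positive initial multiplier estimates
$\sigma_{0,j}$, $j\in\cE\cup\cV$. Iteration $k\ge0$ forms the shifts
$s_{k,j}=\epsilon_k\sigma_{k,j}^{\alpha}$ and the barrier function
\[
\Psi_k(\bx)=U(\bl)+\sum_{j\in\cE\cup\cV}\sigma_{k,j}s_{k,j}
\log\big(h_j(\bx)+s_{k,j}\big).
\]
It finds a point $\bx_k=(\bY_k,\bl_k)\in\cB$ in the domain of $\Psi_k$ with
\begin{equation}\label{eq:inner}
\big\|\bx_k-\Pi_{\cB}\big(\bx_k+\nabla\Psi_k(\bx_k)\big)\big\|\le\omega_k,
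\end{equation}
where $\Pi_{\cB}$ is the projection onto $\cB$. It then computes
\begin{equation}\label{eq:sigma}
\bar\sigma_{k,j}=\frac{\sigma_{k,j}\,s_{k,j}}{h_j(\bx_k)+s_{k,j}}>0
\end{equation}
and tests whether
\begin{equation}\label{eq:test}
\Big\|\big[\bar\sigma_{k,j}\,h_j(\bx_k)/\sigma_{k,j}^{\alpha}
\big]_{j\in\cE\cup\cV}\Big\|\le\delta_k.
\end{equation}
If so, the iteration is \emph{accepted}: $\bsig_{k+1}=\bar{\bsig}_k$ and
$\epsilon_{k+1}=\epsilon_k$. Otherwise it is \emph{rejected}:
$\bsig_{k+1}=\bsig_k$ and $\epsilon_{k+1}=\tau\epsilon_k$. In closed form, the
tolerances are
\[
\omega_k=\omega_s\,\epsilon_k^{\alpha_\omega+t_k\beta_\omega},\qquad
\delta_k=\delta_s\,\epsilon_k^{\alpha_\delta+t_k\beta_\delta},
\]
where $t_k$ is the number of consecutive accepted iterations immediately
preceding $k$. The six constants
$\omega_s,\delta_s,\alpha_\omega,\beta_\omega,\alpha_\delta,\beta_\delta$ are
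positive; we need no other restriction on them.

As the theorem concerns limit points, we consider infinite runs. If there are
infinitely many rejections then $\epsilon_k\to0$, and otherwise $t_k\to\infty$.
In both cases,
\begin{equation}\label{eq:tol}
\omega_k\to0\quad\text{and}\quad\delta_k\to0.
\end{equation}

\noindent\textbf{Guarantees.} The following assumptions are those
of~\cite{kamran}.

\begin{assm}[Logarithmic diminishing returns]\label{assm:log}
For each $n\in\cN$ there is a finite $\theta_n\ge0$ such that
$\lambda U_n'(\lambda)\le\theta_n$ for all $\lambda>0$.
\end{assm}

\begin{assm}\label{assm:unb}
Some $U_n$ is not bounded above.
\end{assm}

Our goal is Theorem~1 of~\cite{kamran}. We omit its hypothesis that the limit
points are regular, i.e., that the gradients of their active constraints are
linearly independent.

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{assm:log} and~\ref{assm:unb} hold. For each $m\ge1$,
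let $(\hat{\bY}_m,\hat{\bl}_m)$ be any limit point of a run of LBSB on the
instance $(m\bC,m\dem)$ of Problem~\eqref{eq:problem}, and let
$(\bY^*_m,\bl^*_m)$ be an optimal solution of that instance. Then
\[
\lim_{m\to\infty}U(\hat{\bl}_m)/U(\bl^*_m)=1.
\]
\end{thm}

We compare the iterates with rates that the network can carry without help
from its caches.

\begin{defn}
A rate vector $\bz$ is \emph{safe} for the instance $(\bC,\dem)$, with margin
$\eta>0$, if $0<z_n<\bar\lambda_n$ for all $n\in\cN$ and
$\sum_{n\in\cN_e}z_n\le C_e-\eta$ for all $e\in\cE$.
\end{defn}

The next two lemmas concern one run of LBSB on a fixed instance. Write
$\Gamma_k\triangleq\sum_{e\in\cE}\bar\sigma_{k,e}\,h_e(\bx_k)$.

\begin{lem}\label{lem:compare}
If $\bz$ is safe with margin $\eta$, then for all large $k$,
\begin{equation}\label{eq:key}
U(\bz)-U(\bl_k)+\eta\sum_{e\in\cE}\bar\sigma_{k,e}
\le\omega_k\|\dem\|_1+\Gamma_k.
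\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:compare}. This is the tangent inequality for $U$, with
$\bY_k$ held fixed.
\end{proof}

\begin{lem}\label{lem:liminf}
If $\bz$ is safe, then $\liminf_{k\to\infty}U(\bl_k)\ge U(\bz)$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:liminf}. The margin term in~\eqref{eq:key} keeps the link
multipliers bounded, which forces $\limsup_k\Gamma_k\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\kappa\in(0,1)$ such that $\kappa\sum_{n\in\cN_e}\bar\lambda_n<C_e$ for
all $e\in\cE$. For every $m$, the vector $\kappa m\dem$ is safe for
$(m\bC,m\dem)$. We claim that
\begin{equation}\label{eq:sandwich}
U(\hat{\bl}_m),\ U(\bl^*_m)\ \in\ \big[\,U(\kappa m\dem),\ U(m\dem)\,\big].
\end{equation}
Both upper bounds hold because $U$ is non-decreasing. The lower bound on
$U(\hat{\bl}_m)$ follows from Lemma~\ref{lem:liminf} and the continuity of $U$.
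The lower bound on $U(\bl^*_m)$ holds because $(\bY^*_m,\kappa m\dem)$ is
feasible, by~\eqref{eq:load}.

By Assumption~\ref{assm:log}, the interval in~\eqref{eq:sandwich} has length
\begin{equation}\label{eq:length}
\sum_{n\in\cN}\int_{\kappa m\bar\lambda_n}^{m\bar\lambda_n}
U_n'(\lambda)\,d\lambda\le\log(1/\kappa)\sum_{n\in\cN}\theta_n,
\end{equation}
a bound independent of $m$. Its left endpoint tends to infinity, since each
term $U_n(\kappa m\bar\lambda_n)$ is non-decreasing in $m$ and, by
Assumption~\ref{assm:unb}, one of them is unbounded. Hence the ratio of the two
utilities in~\eqref{eq:sandwich} tends to one.
\end{proof}

\noindent\textbf{Remarks.} Neither of the following is used in the proof.

(a) The argument also gives an additive bound of the form found
in~\cite{kamran}. Let $L_e=\max\{1,\sum_{n\in\cN_e}\bar\lambda_n/C_e\}$ and
$\theta=\max_n\theta_n$. For $t\in(0,1)$, the rates
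$z_n=tm\bar\lambda_n/\prod_{e:\,n\in\cN_e}L_e$ are safe for $(m\bC,m\dem)$.
Using them in place of $\kappa m\dem$ in~\eqref{eq:sandwich}
and~\eqref{eq:length}, and letting $t\to1$, we obtain under
Assumption~\ref{assm:log} that
\[
U(\bl^*_m)-U(\hat{\bl}_m)\le\theta\sum_{e\in\cE}|\cN_e|\log L_e.
\]
In the bound of~\cite[Eq.~(17)]{kamran}, a link with $L_e>1$ contributes the
larger factor $L_e-1$ in place of $\log L_e$.

(b) Theorem~\ref{thm:main} is a statement about objective values. Every limit
point, regular or not, is also feasible; we verify this in
Appendix~\ref{app:feas}.

\section{Conclusion}\label{sec:conc}
Under Assumptions~\ref{assm:log} and~\ref{assm:unb}, limit points of LBSB are
asymptotically optimal because they do at least as well as admitting a small
fixed fraction of every demand. By~\eqref{eq:sandwich}, that baseline is itself
asymptotically optimal under the same assumptions, with any feasible content
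placement. The limiting ratio therefore does not measure the quality of
caching decisions. Explaining the gains observed experimentally
in~\cite{kamran} calls for a finer criterion, such as the fraction of the
optimal improvement over cacheless rate control that LBSB attains.

\appendices

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}
The storage slacks do not depend on $\bl$, so by~\eqref{eq:sigma},
\[
\bd\triangleq\nabla_{\bl}\Psi_k(\bx_k)
=\nabla U(\bl_k)+\sum_{e\in\cE}\bar\sigma_{k,e}\nabla_{\bl}h_e(\bx_k).
\]
Now $U$ is concave, $h_e(\bY_k,\cdot)$ is affine, and $h_e(\bY_k,\bz)\ge\eta$
by~\eqref{eq:load}. Therefore
\[
\bd^T(\bz-\bl_k)\ge U(\bz)-U(\bl_k)
+\eta\sum_{e\in\cE}\bar\sigma_{k,e}-\Gamma_k.
\]
It remains to show that $d_n(z_n-\lambda_{k,n})\le\omega_k\bar\lambda_n$ for each
$n$. By~\eqref{eq:tol}, for large $k$ we have
$\omega_k<\min\{z_n,\bar\lambda_n-z_n\}$ for all $n$. We may assume that
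$d_n(z_n-\lambda_{k,n})>0$, i.e., that $d_n$ points from $\lambda_{k,n}$ towards
$z_n$. The endpoint of $[0,\bar\lambda_n]$ in this direction lies beyond $z_n$,
so its distance $D$ from $\lambda_{k,n}$ exceeds $\omega_k$. Projection onto a
box acts coordinatewise, so~\eqref{eq:inner} gives $\min\{|d_n|,D\}\le\omega_k$.
Hence $|d_n|\le\omega_k$, and the claim follows from
$|z_n-\lambda_{k,n}|\le\bar\lambda_n$. \qed

\section{Proof of Lemma~\ref{lem:liminf}}\label{app:liminf}
Let $\eta$ be a margin of $\bz$, and let
$S_k\triangleq\sum_{e\in\cE}\sigma_{k,e}$. Then
\begin{equation}\label{eq:gamma}
\Gamma_k\le
\begin{cases}
\delta_k\,(|\cE|+S_k), & \text{if $k$ is accepted},\\
\epsilon_k\,S_k^{1+\alpha}, & \text{if $k$ is rejected}.
\end{cases}
\end{equation}
The first bound follows from~\eqref{eq:test} and $\sigma^\alpha\le1+\sigma$. The
second follows from~\eqref{eq:sigma}, which gives
$\bar\sigma_{k,e}h_e(\bx_k)\le\sigma_{k,e}s_{k,e}
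\le\epsilon_k\sigma_{k,e}S_k^{\alpha}$.

We first show that $S_k$ is bounded. A rejected iteration leaves it unchanged.
For a large accepted $k$, inequalities~\eqref{eq:key} and~\eqref{eq:gamma},
together with $U(\bl_k)\le U(\dem)$, give
\[
\eta S_{k+1}\le U(\dem)-U(\bz)+\omega_k\|\dem\|_1+\delta_k(|\cE|+S_k).
\]
By~\eqref{eq:tol}, this implies $S_{k+1}\le(K+S_k)/2$ once $k$ is large enough,
with $K$ independent of $k$. Thus $S_{k+1}\le\max\{K,S_k\}$ for all large $k$,
and $S_k$ is bounded.

Recall that $\delta_k\to0$, and that $\epsilon_k\to0$ if there are infinitely
many rejections. So~\eqref{eq:gamma} yields $\limsup_k\Gamma_k\le0$. Dropping the
non-negative margin term from~\eqref{eq:key} and letting $k\to\infty$ proves
the lemma. \qed

\section{Feasibility of Limit Points}\label{app:feas}
This appendix supports Remark~(b) only. Fix $j\in\cE\cup\cV$ and omit it from
the notation. The violation $w_k\triangleq\max\{0,-h(\bx_k)\}$ satisfies
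$w_k<s_k\le\sigma_k^{\alpha}$, and it suffices to show that $w_k\to0$.

Suppose first that all large $k$ are accepted. If $w_k>0$ for such a $k$, then
$\bar\sigma_k\ge\sigma_k$, and~\eqref{eq:test} gives
$\delta_k\ge w_k\sigma_k^{1-\alpha}\ge w_k^{1/\alpha}$. Hence $w_k\to0$.

Otherwise $\epsilon_k\to0$. Put $u_k=\epsilon_k\sigma_k$. By~\eqref{eq:sigma},
$\bar\sigma_kh(\bx_k)=s_k(\sigma_k-\bar\sigma_k)$, so~\eqref{eq:test} shows that an
accepted iteration increases $u_k$ by at most $\delta_k$. A block of consecutive
accepted iterations with $\epsilon_k=\epsilon$ thus adds at most
$\delta_s\epsilon^{\alpha_\delta}/(1-\epsilon_0^{\beta_\delta})$, which vanishes
with $\epsilon$. Each rejection multiplies $u_k$ by $\tau<1$. Hence $u_k\to0$,
and $w_k<s_k\le u_k^{\alpha}\to0$. \qed

\end{document}
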